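\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Sharp Bounds on Kullback-Leibler Divergence Between Multivariate Student $t$ Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kullback-Leibler (KL) divergence between multivariate Gaussians is approximately symmetric and obeys a relaxed triangle inequality. The sharp dimension-free bounds are due to Zhang \textit{et al.} and Xiao \textit{et al.} We extend these results to multivariate Student $t$ distributions with a common number $\nu>0$ of degrees of freedom and arbitrary locations and scatter matrices. Gaussians are the limit $\nu\to\infty$. First, for every dimension $n$ and every $\nu$, we determine the exact supremum and infimum of the reverse KL divergence given the forward one. The extremal pair changes shape at $\nu=1$. Second, we determine the best dimension-free bounds. The Gaussian bounds hold without change in all dimensions if and only if $\nu\ge1$, and the exact bounds in each fixed dimension are then strictly stronger. Third, we prove the sharp dimension-free relaxed triangle inequality for every $\nu$, allowing the first of the three distributions to be arbitrary. The proofs write both divergences as integrals of one function and show that this function crosses its counterpart for the extremal pair at most once.
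\end{abstract}

\section{Introduction}\label{sec:intro}

The Kullback-Leibler (KL) divergence between probability densities $p$ and $q$ is
\[
KL(p\|q)=\int p(x)\log\frac{p(x)}{q(x)}\dif x .
\]
It is often used as though it were a distance. In general, however, a bound on $KL(p\|q)$ gives no upper bound on $KL(q\|p)$, and bounds along two consecutive steps give no bound between the endpoints.

Both defects are controlled for Gaussians. Write $G_0(w)=\frac12(w-1-\log w)$. Zhang, Liu, Chen, Wang and Li \cite{zhang} proved the sharp implication
\begin{equation}\label{eq:zhang}
KL(\mathcal N_1\|\mathcal N_2)\le G_0(w),\ \ 0<w\le1
\quad\Longrightarrow\quad KL(\mathcal N_2\|\mathcal N_1)\le G_0(1/w).
\end{equation}
They also proved the dual lower bound and a relaxed triangle inequality. Xiao \textit{et al.} \cite{xiao} found the sharp form of the latter: for $w,w'\ge1$,
\begin{equation}\label{eq:xiao}
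KL(\mathcal N_1\|\mathcal N_2)\le G_0(w),\ \ KL(\mathcal N_2\|\mathcal N_3)\le G_0(w')
\quad\Longrightarrow\quad KL(\mathcal N_1\|\mathcal N_3)\le G_0(ww').
\end{equation}
Gaussians attain these bounds, so what can be improved is the hypothesis of Gaussianity.

The standard heavy-tailed replacement for the Gaussian is the Student $t$ distribution $t_\nu(\mu,\Sigma)$ on $\R^n$. Its density is proportional to
\[
|\Sigma|^{-1/2}\Big(1+\frac1\nu(x-\mu)^\top\Sigma^{-1}(x-\mu)\Big)^{-(n+\nu)/2},
\]
where $\nu>0$, $\mu\in\R^n$, and $\Sigma$ is positive definite. The case $\nu=1$ is the Cauchy distribution, and $\nu\to\infty$ gives $\mathcal N(\mu,\Sigma)$. The proofs of \eqref{eq:zhang} and \eqref{eq:xiao} split the Gaussian divergence into a sum over eigenvalues and a term for the means. There is no such splitting for $t$ distributions. They are also not log-concave, they do not form an exponential family, and for $\nu\le1$ they have no mean.

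We study three problems for distributions $\T_i=t_\nu(\mu_i,\Sigma_i)$ on $\R^n$.
\begin{enumerate}
\item How large can $KL(\T_2\|\T_1)$ be if $KL(\T_1\|\T_2)\le\varepsilon$?
\item How small can it be if $KL(\T_1\|\T_2)\ge M$?
\item What is the best dimension-free bound on $KL(\T_1\|\T_3)$ in terms of $KL(\T_1\|\T_2)$ and $KL(\T_2\|\T_3)$?
\end{enumerate}

\textbf{Contributions.}
\begin{enumerate}
\item We solve the first two problems exactly for every $n$ and $\nu$ (Theorems \ref{thm:sup} and \ref{thm:inf}). The extremal pairs differ by a dilation of one direction when $\nu>1$, and by a dilation of the whole space when $\nu<1$.
\item We find the optimal dimension-free bounds (Theorems \ref{thm:free} and \ref{thm:inf}). They are the Gaussian bounds with $G_0$ replaced by $\min(1,\nu)G_0$. In particular, \eqref{eq:zhang} holds for all $\nu\ge1$, including multivariate Cauchy distributions.
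\item With the same replacement, we prove \eqref{eq:xiao} for every $\nu$ and show that it is the best dimension-free bound (Theorem \ref{thm:tri}). The first distribution can be any probability measure.
\end{enumerate}
The Gaussian inequalities follow by letting $\nu\to\infty$. They are not used in our proofs.

Section \ref{sec:lemmas} sets up the tools. Section \ref{sec:sym} compares forward and reverse divergence, and Section \ref{sec:tri} treats the triangle inequality. Applications, related work and conclusions occupy Sections \ref{sec:app}--\ref{sec:conc}. Two proofs are deferred to the appendices.

\section{Lemmas and Notations}\label{sec:lemmas}

Fix $n\ge1$ and $\nu>0$, and put
\[
\alpha=\frac{n+\nu}{2},\qquad a=\frac{\min(1,\nu)}{2},\qquad b=\alpha-a .
\]

\begin{definition}
Let $B\sim\mathrm{Beta}(a,b)$. For $c,w>0$ define
\begin{equation}\label{eq:FG}
F(c)=\alpha\,\E\log\big(1+(c-1)B\big)-a\log c,\qquad G(w)=a(w-1-\log w).
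\end{equation}
\end{definition}

Both $F(e^s)$ and $G(e^s)$ are strictly convex in $s$. Both vanish at $s=0$ together with their first derivatives, since $\alpha\E B=a$. Hence, for $\varepsilon\ge0$, the equations $F(c)=\varepsilon$ and $G(w)=\varepsilon$ have exactly one solution on each side of $1$. We denote them by
\[
c_-(\varepsilon)\le1\le c_+(\varepsilon),\qquad w_-(\varepsilon)\le1\le w_+(\varepsilon).
\]
In terms of the Lambert $W$ function, $w_-(\varepsilon)=-W_0(-e^{-1-\varepsilon/a})$ and $w_+(\varepsilon)=-W_{-1}(-e^{-1-\varepsilon/a})$. The functions $G$ and $w_\pm$ do not depend on $n$.

We parametrize $t$ distributions by quadratic polynomials. Let $\Cone$ consist of the polynomials
\[
\theta(x)=m+(x-\mu)^\top A(x-\mu),\qquad m>0,\quad A\text{ positive definite}.
\]
These are the positive definite quadratic forms in $(1,x)$. So $\Cone$ is an open convex cone, and the ratio of two of its members is bounded away from $0$ and $\infty$. A change of variables gives
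\begin{equation}\label{eq:psi}
\psi(\theta):=\log\int_{\R^n}\theta(x)^{-\alpha}\dif x=\mathrm{const}-\frac\nu2\log m-\frac12\log|A| .
\end{equation}
Note that $\psi(k\theta)=\psi(\theta)-\alpha\log k$ for $k>0$. The density $\theta^{-\alpha}e^{-\psi(\theta)}$ is that of $t_\nu(\mu,mA^{-1}/\nu)$. Thus each $\T_i$ has density $p_i=\theta_i^{-\alpha}$ for a unique $\theta_i\in\Cone$, and $\psi(\theta_i)=0$.

The first lemma says that $\psi/a$ is self-concordant in the sense of \cite{nn}.

\begin{lemma}\label{lem:sc}
Let $\theta\in\Cone$, let $\eta\ne0$ be a polynomial of degree at most two, and let $g(t)=\psi(\theta+t\eta)$ on the interval where $\theta+t\eta\in\Cone$.
\begin{enumerate}
\item[(a)] $g$ tends to $+\infty$ at each finite endpoint of this interval.
\item[(b)] $g''>0$ and $\big|\frac{\mathrm d}{\mathrm dt}\sqrt{a/g''(t)}\big|\le1$.
\item[(c)] Suppose that $\theta$ is a multiple of $1+|x|^2$ and equality holds in (b) at $t=0$. If $\nu>1$, then $\eta$ is a multiple of $(e^\top x)^2$ for a unit vector $e$. If $\nu<1$, then $\eta$ is constant.
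\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:sc}.
\end{proof}

Next we define the extremal distributions. Split $1+|x|^2=\ell_1+\ell_2$, where
\[
\ell_1=x_1^2\quad\text{if }\nu\ge1,\qquad\qquad \ell_1=1\quad\text{if }\nu\le1 .
\]
Either choice may be used when $\nu=1$. Let $\Pi_c$ be the $t$ distribution with density proportional to $(c\ell_1+\ell_2)^{-\alpha}$.

\begin{lemma}\label{lem:model}
The following statements hold.
\begin{enumerate}
\item[(a)] $\psi(y\ell_1+z\ell_2)=\mathrm{const}-a\log y-b\log z$ for $y,z>0$.
\item[(b)] Under $\Pi_c$, the ratio $c\ell_1/(c\ell_1+\ell_2)$ has law $\mathrm{Beta}(a,b)$.
\item[(c)] $KL(\Pi_c\|\Pi_{c'})=F(c'/c)$.
\item[(d)] As $n\to\infty$ with $\nu$ fixed, $F\to G$ locally uniformly on $(0,\infty)$, and $c_\pm(\varepsilon)\to w_\pm(\varepsilon)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is a case of \eqref{eq:psi}. For (b) and (c), rescaling $x_1$ (if $\ell_1=x_1^2$) or $x$ (if $\ell_1=1$) reduces us to $c=1$. Now $\Pi_1$ is the law of $Z/\sqrt Y$ for independent $Z\sim\mathcal N(0,I)$ and $Y\sim\chi^2_\nu$. So $B=\ell_1/(\ell_1+\ell_2)$ is $Z_1^2/(Y+|Z|^2)$ or $Y/(Y+|Z|^2)$, which proves (b). By (a), the log-likelihood ratio of $\Pi_1$ to $\Pi_{c'}$ is $\alpha\log(1+(c'-1)B)-a\log c'$. This proves (c).

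For $c$ in a compact subset of $(0,\infty)$, we have $|\log(1+(c-1)B)-(c-1)B|\le KB^2$ with $K$ depending only on the subset. Hence $|F(c)-G(c)|\le K\alpha\E B^2=Ka(a+1)/(\alpha+1)\to0$. The roots converge because $F$ and $G$ are strictly monotone on each side of $1$.
\end{proof}

We say that a function $h$ on an interval \emph{crosses upward} if, for some $s_0$, we have $h\le0$ to the left of $s_0$ and $h\ge0$ to its right. The point $s_0$ may be an endpoint. The function \emph{crosses downward} if $-h$ crosses upward. The next lemma is the simplest case of the classical cut criterion \cite{kn}.

\begin{lemma}\label{lem:cut}
Suppose that $h$ is continuous, crosses upward, and satisfies $\int h=0$. If $\varphi$ is strictly increasing and $\varphi h$ is integrable, then $\int\varphi h\ge0$, with equality only if $h\equiv0$.
\end{lemma}
\begin{proof}
If $s_0$ is an endpoint, then $h\equiv0$. Otherwise, integrate the nonnegative function $(\varphi-\varphi(s_0))h$.
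\end{proof}

Table \ref{tab:not} collects the notation.

\begin{table}[ht]
\caption{Notations.}\label{tab:not}
\centering
\begin{tabular}{cl}
\toprule
$\T_i$, $p_i=\theta_i^{-\alpha}$ & the distribution $t_\nu(\mu_i,\Sigma_i)$ on $\R^n$ and its density\\
$\alpha,\ a,\ b$ & $(n+\nu)/2$, \ $\min(1,\nu)/2$, \ $\alpha-a$\\
$F,\ G$ & the functions in \eqref{eq:FG}\\
$c_\pm(\varepsilon),\ w_\pm(\varepsilon)$ & the solutions of $F=\varepsilon$ and of $G=\varepsilon$\\
$\Cone,\ \psi$ & the cone of quadratics and the log-normalizer \eqref{eq:psi}\\
$\Pi_c$ & the $t$ distribution with density proportional to $(c\ell_1+\ell_2)^{-\alpha}$\\
$L,\ L_c$ & $\log(p_1/p_2)$ and $\log(\mathrm d\Pi_1/\mathrm d\Pi_c)$, both bounded\\
$\overline V$ & the standardized variable $(V-\E V)/\sqrt{\Var V}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Bounds of Forward and Reverse KL Divergence Between $t$ Distributions}\label{sec:sym}

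For each of the two extremal problems we give the exact answer in dimension $n$ and then the best answer that is independent of $n$.

\subsection{Supremum of Reverse KL Divergence}

\begin{theorem}\label{thm:sup}
Let $n\ge1$, $\nu>0$, $\varepsilon>0$, and let $\T_i=t_\nu(\mu_i,\Sigma_i)$ on $\R^n$. If $KL(\T_1\|\T_2)\le\varepsilon$, then
\[
KL(\T_2\|\T_1)\le F\big(1/c_-(\varepsilon)\big).
\]
Equality holds when $\mu_1=\mu_2$ and one of the following conditions is met.
\begin{enumerate}
\item[(1)] $\nu\ge1$, one eigenvalue of $\Sigma_2^{-1}\Sigma_1$ is $c_-(\varepsilon)$, and the others are $1$.
\item[(2)] $\nu\le1$ and $\Sigma_2=c_-(\varepsilon)\Sigma_1$.
\end{enumerate}
For $\nu\ne1$ there are no other cases of equality.
\end{theorem}

\noindent\textbf{Overview of proof of Theorem \ref{thm:sup}.}
\begin{enumerate}
\item \textit{One function for both divergences.} We attach to the pair a function $D(s)$. The two divergences are its integrals against the weights $\alpha$ and $\alpha e^{\alpha s}$ (Lemma \ref{lem:rep}).
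\item \textit{Single crossing.} We compare $D$ with the function $D_c$ of the pair $(\Pi_1,\Pi_c)$. After a change of variable adapted to $c$, Lemma \ref{lem:sc} shows that $D-D_c$ changes sign at most once (Lemma \ref{lem:cross}).
\item \textit{Matching.} We choose $c$ so that the forward divergences agree. Since $e^{\alpha s}$ is increasing, the reverse divergences are then ordered.
\end{enumerate}

For $s\in\R$ define
\begin{equation}\label{eq:D}
D(s)=(1+e^s)^{-\alpha}-e^{\psi(\theta_1+e^s\theta_2)} .
\end{equation}
The third identity in the next lemma will be used in Section \ref{sec:tri}.

\begin{lemma}\label{lem:rep}
There is a constant $\gamma$, depending only on $\alpha$, such that
\begin{align}
KL(\T_1\|\T_2)&=\alpha\int_\R D(s)\dif s,\label{eq:rep1}\\
KL(\T_2\|\T_1)&=\alpha\int_\R e^{\alpha s}D(s)\dif s,\label{eq:rep2}\\
\E_{\T_1}L^2&=2\alpha\gamma\,KL(\T_1\|\T_2)-2\alpha^2\int_\R sD(s)\dif s.\label{eq:rep3}
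\end{align}
All three integrals converge absolutely.
\end{lemma}
\begin{proof}
The function $k(s)=(1+e^s)^{-\alpha}$ equals $\Pr(S>s)$ for a random variable $S$ with exponential tails. Put $\gamma=\E S$. Since $k(s)-k(s+r)=\Pr(S>s)-\Pr(S-r>s)$, for every real $r$ we have
\[
\int_\R\big(k(s)-k(s+r)\big)\dif s=r,\qquad
\int_\R s\big(k(s)-k(s+r)\big)\dif s=\E\int_{S-r}^{S}s\dif s=\gamma r-\frac{r^2}{2}.
\]
Substitute $r=L/\alpha=\log(\theta_2/\theta_1)$ and take expectations under $\T_1$. Fubini's theorem applies because $L$ is bounded. Moreover,
\[
\E_{\T_1}k(s+L/\alpha)=\int(\theta_1+e^s\theta_2)^{-\alpha}\dif x=e^{\psi(\theta_1+e^s\theta_2)}.
\]
This proves \eqref{eq:rep1} and \eqref{eq:rep3}. By homogeneity of $\psi$, exchanging $\T_1$ and $\T_2$ replaces $D(s)$ by $e^{-\alpha s}D(-s)$. So \eqref{eq:rep2} follows from \eqref{eq:rep1}.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $\T_1\ne\T_2$, and let $D_c$ be the function \eqref{eq:D} of the pair $(\Pi_1,\Pi_c)$. Then $D-D_c$ crosses upward if $c>1$ and downward if $c<1$.
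\end{lemma}
\begin{proof}
By Lemma \ref{lem:model}(a), the normalized polynomials of $\Pi_1$ and $\Pi_c$ are $\ell_1+\ell_2$ and $c^{-a/\alpha}(c\ell_1+\ell_2)$, up to a common factor. Therefore
\[
D_c(s)=(1+e^s)^{-\alpha}-(1+e^sc^{b/\alpha})^{-a}(1+e^sc^{-a/\alpha})^{-b}.
\]
Put
\begin{equation}\label{eq:chart}
t=\frac{e^sc^{-a/\alpha}}{1+e^sc^{-a/\alpha}},\qquad \eta=c^{a/\alpha}\theta_2-\theta_1,\qquad g(t)=\psi(\theta_1+t\eta).
\end{equation}
As $s$ runs through $\R$, the variable $t$ increases from $0$ to $1$. Also $\eta\neq0$, since $\T_1\ne\T_2$. We have
\[
\theta_1+e^s\theta_2=\frac{\theta_1+t\eta}{1-t},\qquad
1+e^sc^{b/\alpha}=\frac{1+(c-1)t}{1-t},\qquad
1+e^sc^{-a/\alpha}=\frac1{1-t}.
\]
It follows that
\begin{equation}\label{eq:diff}
D(s)-D_c(s)=(1-t)^\alpha\Big[\big(1+(c-1)t\big)^{-a}-e^{g(t)}\Big].
\end{equation}
So the sign of $D-D_c$ is opposite to the sign of
\[
\Delta(t)=g(t)+a\log\big(1+(c-1)t\big).
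\]
Since $g(0)=0$ and $g(1)=-a\log c$, we have $\Delta(0)=\Delta(1)=0$. The second derivative $\Delta''(t)=g''(t)-a(c-1)^2/(1+(c-1)t)^2$ has the sign of
\begin{equation}\label{eq:sign}
\frac{1+(c-1)t}{|c-1|}-\sqrt{\frac{a}{g''(t)}} .
\end{equation}

Let $c>1$. The first term of \eqref{eq:sign} has slope $1$, so \eqref{eq:sign} is nondecreasing by Lemma \ref{lem:sc}(b). Hence $\Delta$ is concave on $[0,t_*]$ and convex on $[t_*,1]$ for some $t_*\in[0,1]$. If $\Delta(t_*)\ge0$, then $\Delta\ge0$ on $[0,t_*]$, and $\{t\in[t_*,1]:\Delta(t)\le0\}$ is an interval containing $1$. If $\Delta(t_*)<0$, then $\Delta\le0$ on $[t_*,1]$, and $\{t\in[0,t_*]:\Delta(t)\ge0\}$ is an interval containing $0$. In both cases $\Delta$ crosses downward, so $D-D_c$ crosses upward.

For $c<1$ the expression \eqref{eq:sign} is nonincreasing, and the same argument applies to $-\Delta$.
\end{proof}

\noindent\textbf{Main Proof of Theorem \ref{thm:sup}.}
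\begin{proof}
The bound is positive and strictly increasing in $\varepsilon$, so we may assume $KL(\T_1\|\T_2)=\varepsilon$. Let $c=c_-(\varepsilon)<1$. Lemma \ref{lem:model}(c) and \eqref{eq:rep1} give $\int(D_c-D)=0$. By Lemma \ref{lem:cross}, $D_c-D$ crosses upward. Now \eqref{eq:rep2} and Lemma \ref{lem:cut} give
\[
F(1/c)-KL(\T_2\|\T_1)=\alpha\int_\R e^{\alpha s}\big(D_c(s)-D(s)\big)\dif s\ge0 .
\]
The pairs listed in the theorem are exactly the images of $(\Pi_1,\Pi_c)$ under invertible affine maps. These maps preserve KL divergence, so the listed pairs give equality.

Conversely, equality forces $D\equiv D_c$. By \eqref{eq:diff}, $g(t)=-a\log(1+(c-1)t)$, so equality holds in Lemma \ref{lem:sc}(b). Choose affine coordinates in which $\theta_1=k(1+|x|^2)$ for a constant $k$. If $\nu\ne1$, Lemma \ref{lem:sc}(c) shows that, after a rotation, $\theta_1+\eta=k(c'\ell_1+\ell_2)$ for some $c'>0$. Then $-a\log c'=g(1)=-a\log c$, and the pair is $(\Pi_1,\Pi_c)$.
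\end{proof}

The bound of Theorem \ref{thm:sup} depends on $n$ through $b$. We now take its supremum over $n$.

\begin{theorem}\label{thm:free}
For all $n\ge1$, $\nu>0$ and $\varepsilon>0$, the condition $KL(\T_1\|\T_2)\le\varepsilon$ implies
\[
KL(\T_2\|\T_1)\le F\big(1/c_-(\varepsilon)\big)<G\big(1/w_-(\varepsilon)\big).
\]
For fixed $\nu$ and $\varepsilon$, the middle term converges to the right-hand side as $n\to\infty$. Hence $G(1/w_-(\varepsilon))$ is the best dimension-free bound.
\end{theorem}

The proof uses two comparison inequalities. Part (a) below is a form of van Zwet's principle that concave transformations reduce skewness \cite{vz}.

\begin{lemma}\label{lem:skew}
Let $V$ be a nonconstant random variable with finite third moment.
\begin{enumerate}
\item[(a)] Let $U=h(V)$, where $h$ is continuous, concave and strictly increasing on an interval containing the values of $V$, and let $\Var U<\infty$. Then $\E\varphi(\overline U)\le\E\varphi(\overline V)$ for every $\varphi\in C^3(\R)$ with $\varphi'''\ge0$ for which both sides are finite.
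\item[(b)] Let $V$ have density $y^{a-1}r(y)$ on $(0,\infty)$, where $0<a\le1$ and $r$ is positive and log-concave. Then $\E\overline V^{\,3}\le2/\sqrt a$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:skew}.
\end{proof}

\begin{lemma}\label{lem:FG}
If $c,w>1$ and $F(c)=G(w)$, then
\[
F(1/c)>G(1/w)\qquad\text{and}\qquad\Var_{\Pi_1}L_c\le a(w-1)^2 .
\]
\end{lemma}
\begin{proof}
Let $\Lambda(u)=\log\E_{\Pi_1}e^{-uL_c}$. This function is real analytic on $\R$, and $\Lambda(0)=\Lambda(1)=0$. Since $-\Lambda'(0)=F(c)$ and $\Lambda'(1)=F(1/c)$, integration by parts gives
\begin{equation}\label{eq:taylor}
F(c)=\int_0^1(1-u)\Lambda''(u)\dif u,\qquad F(1/c)=\int_0^1u\,\Lambda''(u)\dif u .
\end{equation}

\textbf{Step 1.} We bound the skewness of $L_c$ under the tilted law, which is proportional to $e^{-uL_c}\Pi_1=e^{(1-u)L_c}\Pi_c$, for $0\le u\le1$. Let $V=-\log\big(\ell_2/(c\ell_1+\ell_2)\big)$. Then
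\[
L_c=h(V),\qquad h(y)=b\log c-\alpha\log\big(1+(c-1)e^{-y}\big),
\]
and $h$ is concave and strictly increasing. By Lemma \ref{lem:model}(b), the density of $V$ under the tilted law is proportional to
\[
y^{a-1}\cdot\Big(\frac{1-e^{-y}}{y}\Big)^{a-1}e^{-by}\,e^{(1-u)h(y)},\qquad y>0 .
\]
The function $(1-e^{-y})/y=\int_0^1e^{-zy}\dif z$ is log-convex and $a<1$. So every factor after the first is log-concave. Both parts of Lemma \ref{lem:skew} apply and show that the skewness of $L_c$ is at most $2/\sqrt a$. This says that $-\Lambda'''\le2a^{-1/2}(\Lambda'')^{3/2}$. Equivalently, $\sqrt{a/\Lambda''(u)}-u$ is nonincreasing on $[0,1]$.

\textbf{Step 2.} Put $\rho=w-1$ and $v(u)=a\rho^2/(1+\rho u)^2$. Then
\[
\sqrt{a/v(u)}-u=\frac1\rho,\qquad\int_0^1(1-u)v(u)\dif u=G(w),\qquad\int_0^1u\,v(u)\dif u=G(1/w).
\]
By Step 1, the function $(1-u)(\Lambda''-v)$ crosses upward. By \eqref{eq:taylor}, its integral is zero. It is not identically zero, because $\Lambda''$ is analytic on $\R$ whereas $v$ has a real pole. Lemma \ref{lem:cut} with $\varphi(u)=u/(1-u)$ gives $F(1/c)>G(1/w)$.

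Finally, $\Lambda''(0)>v(0)$ would imply $\Lambda''>v$ on all of $[0,1]$ by Step 1, contradicting $F(c)=G(w)$. Hence $\Var_{\Pi_1}L_c=\Lambda''(0)\le a\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Let $c=1/c_-(\varepsilon)$ and choose $w>1$ with $G(w)=F(c)$. Lemma \ref{lem:FG} gives $G(1/w)<F(1/c)=\varepsilon$. Thus $w<1/w_-(\varepsilon)$, and $F(c)=G(w)<G(1/w_-(\varepsilon))$. The convergence follows from Lemma \ref{lem:model}(d).
\end{proof}

\begin{corollary}\label{cor:exp}
For fixed $n$ and $\nu$, the supremum in Theorem \ref{thm:sup} is
\[
\varepsilon+\frac23\cdot\frac{b-a}{\alpha+2}\sqrt{\frac{2(\alpha+1)}{ab}}\;\varepsilon^{3/2}+O(\varepsilon^2)\quad(\varepsilon\to0),
\qquad\qquad\frac ba\,\varepsilon+O(1)\quad(\varepsilon\to\infty).
\]
The dimension-free bound is $\varepsilon+\frac43\min(1,\nu)^{-1/2}\varepsilon^{3/2}+O(\varepsilon^2)$ as $\varepsilon\to0$.
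\end{corollary}
\begin{proof}
The second and third derivatives of $F(e^s)$ at $0$ are
\[
F_2=\alpha\E[B(1-B)]=\frac{ab}{\alpha+1},\qquad F_3=\alpha\E[B(1-B)(1-2B)]=F_2\,\frac{b-a}{\alpha+2}.
\]
If $F(e^{-s})=\varepsilon$ with $s>0$, then $s=\sqrt{2\varepsilon/F_2}+O(\varepsilon)$ and $F(e^s)-F(e^{-s})=F_3s^3/3+O(s^5)$. This gives the first expansion. The same computation applies to $G(e^s)$, whose second and third derivatives at $0$ both equal $a$. As $s\to\infty$, we have $F(e^s)=bs+O(1)$ and $F(e^{-s})=as+O(1)$.
\end{proof}

\begin{remark}\label{rem:sym}
We record several consequences.
\begin{enumerate}
\item For $\nu\ge1$ we have $G=G_0$, so \eqref{eq:zhang} holds for $t$ distributions. For each $\nu<1$ it fails at small $\varepsilon$ in high dimension, by Theorem \ref{thm:free} and Corollary \ref{cor:exp}.
\item The Gaussian inequalities are limiting cases of ours. Let $X\sim\T_1$ and $d_i(x)=(x-\mu_i)^\top\Sigma_i^{-1}(x-\mu_i)$. Then
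\[
KL(\T_1\|\T_2)=\frac12\log\frac{|\Sigma_2|}{|\Sigma_1|}+\alpha\,\E\Big[\log\Big(1+\frac{d_2(X)}\nu\Big)-\log\Big(1+\frac{d_1(X)}\nu\Big)\Big].
\]
As $\nu\to\infty$, $X$ converges in law to $\mathcal N(\mu_1,\Sigma_1)$ with bounded fourth moments. By uniform integrability, this expression converges to the Gaussian divergence.
\item The exact coefficient of $\varepsilon^{3/2}$ in the Gaussian supremum is $4/3$. The coefficient $2$ stated in \cite{zhang} gives a valid but larger upper bound.
\item For $\nu\ge1$ the exact supremum grows like $(n+\nu-1)\varepsilon$, whereas the Gaussian supremum grows exponentially in $\varepsilon$.
\item The assumption of a common $\nu$ cannot simply be dropped. On the line, $KL(t_\nu(0,1)\|t_1(0,1))$ stays bounded as $\nu\to\infty$, while the reverse divergence tends to infinity.
\end{enumerate}
\end{remark}

\subsection{Infimum of Reverse KL Divergence}

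\begin{theorem}\label{thm:inf}
For all $n\ge1$, $\nu>0$ and $M>0$, the condition $KL(\T_1\|\T_2)\ge M$ implies
\[
KL(\T_2\|\T_1)\ge F\big(1/c_+(M)\big)>G\big(1/w_+(M)\big).
\]
The first inequality is an equality for the pairs of Theorem \ref{thm:sup} with $c_+(M)$ in place of $c_-(\varepsilon)$. For every $\nu$, the right-hand side is the best dimension-free bound.
\end{theorem}
\begin{proof}
Both bounds increase with $M$, so we may assume $KL(\T_1\|\T_2)=M$. Let $c=c_+(M)$. By Lemmas \ref{lem:rep} and \ref{lem:cross}, $D-D_c$ has integral zero and crosses upward. Lemma \ref{lem:cut} and \eqref{eq:rep2} give the first inequality, and $(\Pi_1,\Pi_c)$ attains it. The second inequality is Lemma \ref{lem:FG}. Its optimality follows from Lemma \ref{lem:model}(d).
\end{proof}

\begin{remark}
For $n=\nu=1$ we have $a=b$, and so $F(c)=F(1/c)$. The supremum and the infimum then coincide. This recovers the known symmetry of KL divergence between univariate Cauchy distributions \cite{cn}.
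\end{remark}

\section{Relaxed Triangle Inequality}\label{sec:tri}

\begin{theorem}\label{thm:tri}
Let $n\ge1$, $\nu>0$ and $\varepsilon_1,\varepsilon_2\ge0$. Let $\T_i=t_\nu(\mu_i,\Sigma_i)$ for $i=2,3$, and let $P$ be any probability measure on $\R^n$. If $KL(P\|\T_2)\le\varepsilon_1$ and $KL(\T_2\|\T_3)\le\varepsilon_2$, then
\begin{equation}\label{eq:tri}
KL(P\|\T_3)\le\varepsilon_1+\varepsilon_2+a\big(w_+(\varepsilon_1)-1\big)\big(w_+(\varepsilon_2)-1\big)=G\big(w_+(\varepsilon_1)\,w_+(\varepsilon_2)\big).
\end{equation}
For every $\nu$, $\varepsilon_1$ and $\varepsilon_2$, no smaller bound holds in all dimensions, even if $P$ is required to be a $t_\nu$ distribution.
\end{theorem}

\noindent\textbf{Overview of proof of Theorem \ref{thm:tri}.}
The excess of $KL(P\|\T_3)$ over the sum of the other two divergences is the change in the mean of $\log(p_2/p_3)$ when $\T_2$ is replaced by $P$. We control it in three steps.
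\begin{enumerate}
\item \textit{Variance.} The single crossing of Lemma \ref{lem:cross} bounds the variance of the log-likelihood ratio in terms of its mean (Lemma \ref{lem:var}).
\item \textit{Exponential moments.} After standardization, its moment generating function at positive arguments is at most that of a standardized Gamma variable of shape $a$ (Lemma \ref{lem:mgf}).
\item \textit{Change of measure.} The variational inequality for KL divergence turns these two estimates into \eqref{eq:tri}.
\end{enumerate}
We state the two lemmas for a pair $\T_1\ne\T_2$, with $L=\log(p_1/p_2)$ and with all moments taken under $\T_1$.

\begin{lemma}\label{lem:var}
If $KL(\T_1\|\T_2)\le\varepsilon$, then $\Var L\le a\big(w_+(\varepsilon)-1\big)^2$.
\end{lemma}
\begin{proof}
By monotonicity we may assume $KL(\T_1\|\T_2)=\varepsilon$. Let $c=c_+(\varepsilon)$. Then $D-D_c$ crosses upward and has integral zero, so $\int s(D-D_c)\dif s\ge0$ by Lemma \ref{lem:cut}. Formula \eqref{eq:rep3} gives $\E_{\T_1}L^2\le\E_{\Pi_1}L_c^2$. Both variables have mean $\varepsilon$, so $\Var_{\T_1}L\le\Var_{\Pi_1}L_c$. Now apply Lemma \ref{lem:FG}.
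\end{proof}

\begin{lemma}\label{lem:mgf}
For $0\le\lambda<\sqrt a$, we have $\log\E e^{\lambda\overline L}\le G(1-\lambda/\sqrt a)$.
\end{lemma}
\begin{proof}
Let $R=\theta_2/\theta_1$ and $X=\overline R$. Since $L=\alpha\log R$, Lemma \ref{lem:skew}(a) gives $\E e^{\lambda\overline L}\le\E e^{\lambda X}$. It remains to bound the latter for $\lambda>0$.

\textbf{Step 1.} Put $\beta=\sqrt{\alpha(\alpha+1)}$. Let $Y$ be independent of $X$, with $\beta Y$ a Gamma variable of shape $\alpha$ and scale $1$. Then $\E Y^2=1$, and so $\E Y^3\ge1$. The function $\eta=-\theta_1X/\beta$ is a nonzero linear combination of $\theta_1$ and $\theta_2$. As long as $\theta_1+\lambda\eta\in\Cone$,
\[
g(\lambda):=\psi(\theta_1+\lambda\eta)=\log\E(1-\lambda X/\beta)^{-\alpha}=\log\E e^{\lambda YX}.
\]
Hence $g(0)=g'(0)=0$ and $g''(0)=1$. For such $\lambda\in[0,\sqrt a)$, Lemma \ref{lem:sc}(b) gives $g''(\lambda)\le(1-\lambda/\sqrt a)^{-2}$. Integrating twice,
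\begin{equation}\label{eq:g}
g(\lambda)\le G(1-\lambda/\sqrt a).
\end{equation}
By Lemma \ref{lem:sc}(a), this bound prevents $\theta_1+\lambda\eta$ from leaving $\Cone$ before $\lambda=\sqrt a$. So \eqref{eq:g} holds on all of $[0,\sqrt a)$.

\textbf{Step 2.} We remove the factor $Y$. The function
\[
N(\lambda)=\E\Big[X^2\int_0^1(1-z)e^{z\lambda X}\dif z\Big]
\]
is finite and convex on $\R$. It satisfies $N(0)=1/2$ and, since $\E X=0$, also $\E e^{\lambda X}=1+\lambda^2N(\lambda)$. Jensen's inequality with the probability weight $Y^2$ gives
\[
e^{g(\lambda)}=1+\lambda^2\,\E\big[Y^2N(\lambda Y)\big]\ge1+\lambda^2N(\lambda\E Y^3).
\]
Since $0\le\lambda\le\lambda\E Y^3$, convexity gives $N(\lambda)\le\max\{N(0),N(\lambda\E Y^3)\}$. Therefore
\[
\E e^{\lambda X}\le\max\big\{1+\lambda^2/2,\ e^{g(\lambda)}\big\}.
\]
The lemma follows from \eqref{eq:g} and $G(1-\lambda/\sqrt a)\ge\lambda^2/2$.
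\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tri}]
The inequality is trivial if $P=\T_2$ or $\T_2=\T_3$. Otherwise $w=w_+(\varepsilon_1)>1$ and $w'=w_+(\varepsilon_2)>1$. Apply the two lemmas to the pair $(\T_2,\T_3)$, so that now $L=\log(p_2/p_3)$. Since $L$ is bounded,
\[
KL(P\|\T_3)=KL(P\|\T_2)+KL(\T_2\|\T_3)+\big(\E_PL-\E_{\T_2}L\big).
\]
The function $G(1-x)$ increases on $[0,1)$. Hence Lemmas \ref{lem:var} and \ref{lem:mgf} give
\[
\log\E_{\T_2}e^{\lambda(L-\E_{\T_2}L)}\le G\big(1-\lambda(w'-1)\big),\qquad0\le\lambda<\frac1{w'-1}.
\]
The Donsker-Varadhan inequality \cite[Ch.~4]{blm} states that $\E_P\phi\le KL(P\|Q)+\log\E_Qe^\phi$ for probability measures $P,Q$ and bounded measurable $\phi$. Take $Q=\T_2$, $\phi=\lambda(L-\E_{\T_2}L)$ and $\lambda=(1-1/w)/(w'-1)$. Since $\varepsilon_1=G(w)$, we obtain
\[
\E_PL-\E_{\T_2}L\le\frac{G(w)+G(1/w)}{\lambda}=\frac{a(w-1)^2/w}{\lambda}=a(w-1)(w'-1).
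\]
This proves the inequality in \eqref{eq:tri}. The identity there is immediate from \eqref{eq:FG}.

For sharpness, let $c=c_+(\varepsilon_1)$ and $c'=c_+(\varepsilon_2)$, and take $(P,\T_2,\T_3)=(\Pi_1,\Pi_c,\Pi_{cc'})$. By Lemma \ref{lem:model}, both constraints hold with equality, and $KL(P\|\T_3)=F(cc')\to G(ww')$ as $n\to\infty$.
\end{proof}

\begin{remark}
As $\varepsilon\to0$, we have $w_+(\varepsilon)-1\sim\sqrt{2\varepsilon/a}$. So for every fixed $\nu$, the bound \eqref{eq:tri} is $\varepsilon_1+\varepsilon_2+(2+o(1))\sqrt{\varepsilon_1\varepsilon_2}$ as $\varepsilon_1,\varepsilon_2\to0$. For $\nu\ge1$ it is exactly the sharp Gaussian bound of \cite{xiao}. The original Gaussian bound of \cite{zhang} has the small-divergence form $3\varepsilon_1+3\varepsilon_2+2\sqrt{\varepsilon_1\varepsilon_2}$.
\end{remark}

\section{Applications}\label{sec:app}

Zhang \textit{et al.} \cite{zhang} describe two uses of the Gaussian inequalities. The estimates needed for both now hold for heavy-tailed models.

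\subsection{Anomaly Detection with Heavy-Tailed Flows}

Student $t$ priors have been proposed for the robust training of flow-based models \cite{ah}. Let $\T_2$ be the prior, let $\T_3$ model the latent law of in-distribution data, and let $P$ be the latent law of anomalous data. Suppose that $KL(\T_2\|\T_3)\le\varepsilon$ and $KL(P\|\T_3)\ge M\ge\varepsilon$. Then Theorem \ref{thm:tri} gives
\[
KL(P\|\T_2)\ge G\big(w_+(M)/w_+(\varepsilon)\big).
\]
So anomalies that are far from the training data are also far from the prior, whatever the dimension and the form of $P$. If training bounds $KL(\T_3\|\T_2)$ instead, Theorem \ref{thm:free} converts that bound into the required one.

\subsection{Multi-Step Guarantees in Reinforcement Learning}

Liu \textit{et al.} \cite{liu} use the Gaussian triangle inequality to follow a policy through several updates. The next statement gives the corresponding estimate, at a fixed state, for Student $t$ policies \cite{kob} with fixed $\nu$.

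\begin{corollary}
Let $\T_0,\dots,\T_k$ be $t_\nu$ distributions on $\R^n$. For each $i$, assume either that $KL(\T_{i-1}\|\T_i)\le\varepsilon_i$, and put $z_i=w_+(\varepsilon_i)$, or that $KL(\T_i\|\T_{i-1})\le\varepsilon_i$, and put $z_i=1/w_-(\varepsilon_i)$. Then
\[
KL(\T_0\|\T_k)\le G(z_1\cdots z_k),
\]
and this is the best dimension-free bound.
\end{corollary}
\begin{proof}
In both cases $KL(\T_{i-1}\|\T_i)\le G(z_i)$, by Theorem \ref{thm:free} in the second. The bound follows from Theorem \ref{thm:tri} by induction. For sharpness, take $\T_i=\Pi_{c_1\cdots c_i}$ with $c_i=c_+(\varepsilon_i)$ or $1/c_-(\varepsilon_i)$, respectively, and let $n\to\infty$.
\end{proof}

\section{Related Work}\label{sec:rel}

The closest works are \cite{zhang} and \cite{xiao}. The three problems studied here were posed for Gaussians in \cite{zhang}, which solved the first two and identified the dilation of one direction as extremal. The third was solved in \cite{xiao}. Dimension-free comparisons of divergences are also known for measures that are log-concave relative to a Gaussian \cite{fmp}, where the proof likewise uses a crossing argument, and for Gaussian location mixtures \cite{lm}. Neither of those results covers $t$ distributions.

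Chyzak and Nielsen \cite{cn} computed the KL divergence between univariate Cauchy distributions and observed its symmetry. Nielsen and Okamura \cite{no} extended the symmetry to all $f$-divergences, showed that the square root of this KL divergence is a metric, and noted that symmetry can fail in higher dimension. Bouhlel and Rousseau \cite{br} expressed the divergence between centered multivariate $t$ distributions through Lauricella series. We know of no earlier sharp comparison of the forward and reverse divergences for multivariate $t$ distributions.

Several of our tools are classical. Encoding location and scatter in one matrix of order $n+1$ is familiar from robust estimation \cite{kt}. Self-concordance is due to Nesterov and Nemirovskii \cite{nn}. Barriers of the type \eqref{eq:psi} occur in the study of homogeneous cones \cite{gt}, and self-concordance of log-Laplace transforms is the subject of \cite{be}. The identity behind \eqref{eq:rep1} is Frullani's integral. The transform $\E(1+tX)^{-\alpha}$ and its link with an independent Gamma factor are standard in the theory of Dirichlet means \cite{cr}. Lemmas \ref{lem:cut} and \ref{lem:skew} belong to the theory of sign changes and convex transformations \cite{kn,vz}, and related orderings of Beta and Gamma laws appear in \cite{aow}. The step specific to this paper is Lemma \ref{lem:cross}, whose change of variable \eqref{eq:chart} makes the self-concordance estimate exact in each dimension.

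\section{Conclusion}\label{sec:conc}

The sharp symmetry and triangle bounds for Gaussians hold for all multivariate $t$ distributions with a common $\nu\ge1$. For $\nu<1$ they hold after $G_0$ is multiplied by $\nu$. In every case they are the best dimension-free bounds. For the symmetry problems we also found the exact answer in each dimension. We have not done so for the triangle problem. For three $t_\nu$ distributions in a fixed dimension, our results place the supremum between $F(c_+(\varepsilon_1)c_+(\varepsilon_2))$ and $G(w_+(\varepsilon_1)w_+(\varepsilon_2))$, and we leave open whether it equals the former.

\begin{thebibliography}{99}
\bibitem{zhang} Y. Zhang, W. Liu, Z. Chen, J. Wang, and K. Li, ``On the properties of Kullback-Leibler divergence between multivariate Gaussian distributions,'' arXiv:2102.05485, 2021.
\bibitem{xiao} S. Xiao, Y. Zhang, C. Liu, Y. Ding, K. Li, and K. Li, ``Relaxed triangle inequality for Kullback-Leibler divergence between multivariate Gaussian distributions,'' arXiv:2602.02577, 2026.
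\bibitem{nn} Y. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{kn} S. Karlin and A. Novikoff, ``Generalized convex inequalities,'' \emph{Pacific J. Math.}, vol. 13, 1963.
\bibitem{vz} W. R. van Zwet, \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam, 1964.
\bibitem{cn} F. Chyzak and F. Nielsen, ``A closed-form formula for the Kullback-Leibler divergence between Cauchy distributions,'' arXiv:1905.10965, 2019.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{ah} S. Alexanderson and G. E. Henter, ``Robust model training and generalisation with Studentising flows,'' arXiv:2006.06599, 2020.
\bibitem{liu} Z. Liu \textit{et al.}, ``Constrained variational policy optimization for safe reinforcement learning,'' in \emph{Proc. ICML}, 2022.
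\bibitem{kob} T. Kobayashi, ``Student-t policy in reinforcement learning to acquire global optimum of robot control,'' \emph{Applied Intelligence}, vol. 49, 2019.
\bibitem{fmp} M. Fern\'andez-Unzueta, J. Melbourne, and G. Palafox-Castillo, ``On convex functions of Gaussian variables,'' arXiv:2510.06676, 2025.
\bibitem{lm} J. Lee and C. Ma, ``Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures,'' arXiv:2610.25070, 2026.
\bibitem{no} F. Nielsen and K. Okamura, ``On $f$-divergences between Cauchy distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{br} N. Bouhlel and D. Rousseau, ``Exact R\'enyi and Kullback-Leibler divergences between multivariate $t$-distributions,'' \emph{IEEE Signal Process. Lett.}, vol. 30, 2023.
\bibitem{kt} J. T. Kent and D. E. Tyler, ``Redescending M-estimates of multivariate location and scatter,'' \emph{Ann. Statist.}, vol. 19, 1991.
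\bibitem{gt} O. G\"uler and L. Tun\c{c}el, ``Characterization of the barrier parameter of homogeneous convex cones,'' \emph{Math. Program.}, vol. 81, 1998.
\bibitem{be} S. Bubeck and R. Eldan, ``The entropic barrier: a simple and optimal universal self-concordant barrier,'' in \emph{Proc. COLT}, 2015.
\bibitem{cr} D. M. Cifarelli and E. Regazzini, ``Distribution functions of means of a Dirichlet process,'' \emph{Ann. Statist.}, vol. 18, 1990.
\bibitem{aow} I. Arab, P. E. Oliveira, and T. Wiklund, ``Convex transform order of Beta distributions with some consequences,'' \emph{Statistica Neerlandica}, vol. 75, 2021.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:sc}}\label{app:sc}

\begin{proof}
(a) The matrix of a polynomial in $\Cone$, viewed as a form in $(1,x)$, has determinant $m|A|$. At a finite endpoint this determinant tends to $0$. Both factors stay bounded above, since $m$ is at most the value of the polynomial at $x=0$. By \eqref{eq:psi},
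\[
\psi=\mathrm{const}-a\log(m|A|)-\Big(\frac\nu2-a\Big)\log m-\Big(\frac12-a\Big)\log|A|\longrightarrow+\infty .
\]

(b) It suffices to treat $t=0$. An invertible affine change of $x$, or multiplication by a positive constant, acts linearly on $\Cone$ and shifts $\psi$ by a constant. So we may take $\theta=1+|x|^2$. Write $\eta=u+2v^\top x+x^\top Cx$ with $C$ symmetric. For $\theta+t\eta$ we have $A=I+tC$ and
\[
m=1+tu-t^2v^\top(I+tC)^{-1}v=1+tu-t^2|v|^2+t^3v^\top Cv+O(t^4).
\]
Expanding \eqref{eq:psi} gives
\[
2g''(0)=\nu u^2+2\nu|v|^2+\Tr C^2>0,\qquad
-g'''(0)=\nu\big(u^3+3u|v|^2+3v^\top Cv\big)+\Tr C^3 .
\]
Put $U=\sqrt\nu\,|u|$, $V=\sqrt\nu\,|v|$, $W=(\Tr C^2)^{1/2}$ and $J=\left(\begin{smallmatrix}U&V\\V&W\end{smallmatrix}\right)$. Then $2g''(0)=\Tr J^2$. Since $2a=\min(1,\nu)$,
\begin{align}
|g'''(0)|&\le\nu^{-1/2}(U^3+3UV^2)+3V^2W+|\Tr C^3|\nonumber\\
&\le(2a)^{-1/2}\big(U^3+3UV^2+3V^2W+W^3\big)=(2a)^{-1/2}\Tr J^3\label{eq:sc1}\\
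&\le(2a)^{-1/2}(\Tr J^2)^{3/2}=2a^{-1/2}g''(0)^{3/2}.\label{eq:sc2}
\end{align}
This is the assertion, because the derivative of $\sqrt{a/g''}$ is $-\frac12\sqrt a\,g'''/(g'')^{3/2}$.

(c) A nonzero symmetric matrix $H$ satisfies $|\Tr H^3|=(\Tr H^2)^{3/2}$ only if it has rank one. So equality in \eqref{eq:sc2} gives $V^2=UW$. If $\nu>1$, equality in \eqref{eq:sc1} forces $U=0$ and $|\Tr C^3|=W^3$. Then $u=0$, $v=0$, and $C$ has rank one. If $\nu<1$, equality in \eqref{eq:sc1} forces $W=0$. Then $C=0$ and $v=0$.
\end{proof}

\section{Proof of Lemma \ref{lem:skew}}\label{app:skew}

\begin{proof}
(a) After increasing affine changes we may assume that $V$ and $U=h(V)$ are already standardized. Let $\delta(x)=h(x)-x$. Then
\[
\E\delta(V)=0,\qquad\E\big[\delta(V)(h(V)+V)\big]=0 .
\]
If $\delta$ has constant sign, the first identity gives $U=V$ almost surely. If $\delta$ changes sign only once, at $x_0$, then $\delta(x)\big(h(x)+x-h(x_0)-x_0\big)$ has constant sign, and its value at $V$ has mean zero. Again $U=V$ almost surely.

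Otherwise the concave function $\delta$ has zeros $x_1<x_2$, is nonnegative between them, and is nonpositive elsewhere. Subtracting a quadratic polynomial from $\varphi$ does not change $\E\varphi(U)-\E\varphi(V)$, so we may assume $\varphi'(x_1)=\varphi'(x_2)=0$. Since $\varphi'$ is convex, $\varphi$ is nondecreasing on $(-\infty,x_1]$ and on $[x_2,\infty)$, and nonincreasing on $[x_1,x_2]$. The increasing function $h$ fixes $x_1$ and $x_2$, so $x$ and $h(x)$ always lie in the same one of these three intervals. The sign of $\delta$ now gives $\varphi(h(x))\le\varphi(x)$ for every $x$ in the domain of $h$.

(b) Let $\Gamma$ be a Gamma variable of shape $a$ and scale $1$. Its skewness is $2/\sqrt a$. We compare the density $f_V$ with the densities $f_Z$ of two affine images $Z$ of $\Gamma$.

First let $Z=(\E V/a)\Gamma$, which has the same mean as $V$. The function $\log(f_V/f_Z)$ is concave on $(0,\infty)$, so the set $\{f_V>f_Z\}$ is an interval $(y_1,y_2)$. If it is empty, then $f_V=f_Z$. It cannot be unbounded, since $(y-y_1)(f_V-f_Z)$ would then be nonnegative and nonzero with integral zero. In the remaining case, integrating $(y-y_1)(y-y_2)(f_V-f_Z)\le0$ gives $\E V^2\le\E Z^2$. Thus in all cases $\Var V\le(\E V)^2/a$.

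Next let $Z=y_0+\sqrt{\Var V/a}\;\Gamma$, where $y_0=\E V-\sqrt{a\Var V}$. This variable has the same mean and variance as $V$, and $y_0\ge0$ by the first comparison. To the left of $y_0$ we have $f_V-f_Z\ge0$. To the right,
\[
\log\frac{f_V(y)}{f_Z(y)}=(1-a)\log\Big(1-\frac{y_0}{y}\Big)+\log r(y)+\text{an affine function of }y
\]
is concave. So $\{y>y_0:f_V(y)>f_Z(y)\}$ is again an interval $(y_1,y_2)$. If it is empty or unbounded, then $(y-y_0)(f_V-f_Z)$ or $(y-y_0)(y-y_1)(f_V-f_Z)$, respectively, has constant sign and integral zero. This forces $f_V=f_Z$ almost everywhere. Otherwise
\[
(y-y_0)(y-y_1)(y-y_2)\big(f_V(y)-f_Z(y)\big)\le0\quad\text{for almost every }y .
\]
Integration gives $\E V^3\le\E Z^3$, and therefore $\E\overline V^{\,3}\le\E\overline Z^{\,3}=2/\sqrt a$.
\end{proof}

\end{document}
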